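\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}_{N,T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wB}{\widehat{B}}
\newcommand{\wV}{\widehat{V}}
\newcommand{\wth}{\widehat{\theta}}

\title{\LARGE\bf A Square-Root Law for the Price of Safety in\\ Multi-Task Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$ linear bandit tasks in dimension $d$ whose parameters span an unknown $r$-dimensional subspace. In each of $N$ rounds, every task must earn at least a $1-\alpha$ fraction of the expected reward of its baseline. Tasks that learn separately pay regret of order $T/\alpha^2$ for this constraint. We show that a shared representation reduces this price to order $\sqrt T/\alpha^2$, while still protecting every task. On the unit ball, for baselines bounded away from the subspace and horizons above a threshold that does not depend on $\alpha$, the minimax regret is
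$\widetilde\Theta\big(rT\sqrt N+d\sqrt{rNT}+\alpha^{-2}\min\{T,\sqrt T/\lambda\}\big)$, capped at $NT$.
Here $\lambda$ measures task diversity and is of order $1/r$ for well-conditioned tasks. A polynomial-time algorithm attains this rate with no distributional assumption on actions or baselines. We also determine the minimax regret when some tasks may never fall below their baselines. Such tasks cannot learn alone, but can learn through the others. The $\sqrt T$ upper bound on the price extends to general convex action sets, with an extra factor polynomial in $d$.
\end{abstract}

\section{Introduction}
A stage-wise conservative learner must, in every round, do almost as well as a given baseline \cite{khezeli,moradipari}. If the tolerated relative loss is $\alpha$, the first experiments can change the expected reward by only about $\alpha$. About $1/\alpha^2$ rounds then pass before the learner can tell which direction is an improvement. For small $\alpha$ this delay dominates the regret. We call the resulting term the \emph{price of safety}.

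Lin and Moothedath \cite{source} introduced constrained multi-task representation learning (CMTRL), in which many conservative learners share a low-dimensional representation. Their analysis models baselines and played actions as independent Gaussian vectors, and they leave the removal of this assumption open. In that model the baseline already explores, so $\alpha$ does not enter the sample sizes. The question behind the framework therefore remains: \emph{does a shared representation make safety itself cheaper?}

One might expect that it does not. The constraint applies to each task, and each task has unknown coefficients of its own. Even if the representation were given, it seems that every task would still have to spend $1/\alpha^2$ rounds on those coefficients.

This reasoning fails when the baselines do not lie in the shared subspace. A direction orthogonal to the subspace changes the reward of no task. Moving along it can shorten the baseline at no cost, and the shorter vector can then be scaled up. The result beats the baseline \emph{whatever the coefficients of the task are}. So the tasks need not be learned one by one before they can improve. It is enough to find a few directions to which all of them are indifferent, and this work can be pooled.

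\noindent{\bf Main Contributions:}
We determine the cost of this pooled search up to logarithmic factors. For well-conditioned tasks, with $T$ at least of order $r^2$ and $N$ at least of order $rd^2$, the minimax regret on the unit ball is
\[
\widetilde\Theta\Big(\min\Big\{NT,\ \ rT\sqrt N+d\sqrt{rNT}+\frac{r\sqrt T}{\alpha^2}\Big\}\Big).
\]
The first two terms of the sum are the unconstrained rate. The third is the price of safety. It has no polynomial dependence on $d$, and its share per task tends to zero as $T$ grows. Our results are as follows.
(1)~We give a polynomial-time algorithm, Safe-NullGD, with safety and regret guarantees for arbitrary time-varying baselines whose rewards are unknown (Theorems~\ref{T1} and~\ref{T2}).
(2)~We prove a matching lower bound for all adaptive randomized policies, at every level of task diversity (Theorems~\ref{T3} and~\ref{T4}).
(3)~Both bounds allow some tasks to tolerate no loss at all.
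(4)~We extend the $\sqrt T$ upper bound to convex action sets (Theorem~\ref{T5}), and show that it fails for baselines inside the subspace (Proposition~\ref{P1}).

\noindent{\bf Related Work:}
Conservative bandits were first studied with cumulative constraints \cite{wu,kazerouni}. Stage-wise constraints, random perturbations of a safe action, and the idea of moving that action as data accumulate are due to \cite{khezeli}. The number of conservative rounds was bounded by $\tO(\mathrm{poly}(d)/\alpha^4)$ in \cite{moradipari}. A single-task lower bound that is inverse quadratic in the safety margin appears in \cite{pacchiano}. The agents in \cite{afsharrad} are conservative with respect to one global parameter, whereas we protect $T$ different parameters.

Without constraints, the rate $rT\sqrt N+d\sqrt{rNT}$ was shown to be necessary in \cite{yang21} and attained in \cite{yang22}; see also \cite{hu,repucb}. Our last phase follows their explore-then-commit design. Table~\ref{tab} compares the guarantees.

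It is known that second moments can pool tasks that are too noisy to learn individually \cite{kong,tripuraneni,duchi}. With $n$ samples per task, the error of subspace estimation contains a term $\sqrt{d/(\lambda^2n^2T)}$ \cite{caizhang,cck}. This is the statistical source of our $\sqrt T$. Estimating the whole subspace costs a power of $d$, which we avoid by adaptive queries, in the spirit of the power method for bandits in \cite{huang}. Instrumental variables are classical, and Stein's identity is applied to truncated rewards in \cite{cck}. Our lower bound combines a sparse mixture prior \cite{ingster} with a change of measure stopped at a risky action, a device also used for safe control in \cite{saligrama}. To our knowledge, the use of null directions to create a safety margin is new, as is a price of safety sublinear in the number of distinct tasks.

\begin{table}[h]
\caption{Regret bounds up to logarithms, for well-conditioned tasks and $T\gtrsim r^2$.}
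\label{tab}
\centering
\begin{tabular}{lccll}
\toprule
Work & Shared subspace & Constraints & Regret & Remark\\
\midrule
\cite{yang21,yang22} & yes & no & $rT\sqrt N+d\sqrt{rNT}$ & tight\\
\cite{moradipari} on each task & no & yes & $dT\sqrt N+T\,\mathrm{poly}(d)/\alpha^4$ & \\
\cite{source} & yes & yes & $\sigma_{\max}(\Theta)\sqrt{rNT}$ & actions assumed i.i.d.\ Gaussian\\
This work & yes & yes & $rT\sqrt N+d\sqrt{rNT}+r\sqrt T/\alpha^2$ & for $N\gtrsim rd^2$; tight\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\subsection{Conservative Multi-Task Bandits}
The action set $\X$ is the Euclidean unit ball of $\bR^d$, except in Theorem~\ref{T5}. An instance consists of parameters $\theta_1,\dots,\theta_T$ and baselines $b_{n,t}\in\X$, all fixed in advance. In round $n\in[N]$ the learner sees $b_{n,1},\dots,b_{n,T}$ and picks $x_{n,t}\in\X$ for every task. It then observes $y_{n,t}=x_{n,t}^\top\theta_t+\eta_{n,t}$, with independent standard Gaussian noise. The regret and the constraints are
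\begin{equation}\label{eq:main}
\Reg=\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{x\in\X}x^\top\theta_t-x_{n,t}^\top\theta_t\Big),
\qquad x_{n,t}^\top\theta_t\geqslant(1-\alpha_t)\,b_{n,t}^\top\theta_t .
\end{equation}
The first $S$ tasks, called \emph{pilots}, have $\alpha_t=\alpha\in(0,1]$. The others have $\alpha_t=0$. The constraint of \cite{source} is the case $S=T$.

\subsection{Preliminaries}
Let $\Theta=[\theta_1\cdots\theta_T]$ and $\Theta_S=[\theta_1\cdots\theta_S]$. Let $P$ be the orthogonal projector onto the column space of $\Theta$, and let $P^\perp=I-P$.

\begin{assume}\label{A1}
The matrix $\Theta$ has rank $r$, and $\|\theta_t\|\leqslant1$ for all $t$.
\end{assume}
\begin{assume}\label{A2}
The $r$-th singular values satisfy $\sigma_r(\Theta)^2\geqslant\lambda T$ and $\sigma_r(\Theta_S)^2\geqslant\lambda S$, where $\lambda>0$.
\end{assume}
Necessarily $\lambda\leqslant1/r$. When $S=T$, the best value of $1/\lambda$ is the noise-to-signal ratio of \cite{source}. It is of order $r$ when $\Theta$ has bounded condition number and columns of constant norm.

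\begin{assume}\label{A3}
There is $\ell>0$ such that $b_{n,t}^\top\theta_t\geqslant\ell$ for all $n,t$.
\end{assume}
\begin{assume}\label{A4}
There is $h>0$ such that $\|P^\perp b_{n,t}\|\geqslant h$ for all $n,t$.
\end{assume}
Assumption~\ref{A3} is standard \cite{moradipari}. Assumption~\ref{A4} says that the baseline spends part of its norm on features that matter to no task. This is to be expected of a baseline designed without knowledge of the representation, such as a normalized noisy estimate of $\theta_t$.

The learner knows $r,\lambda,\ell,h$. A policy is \emph{$\delta$-safe} if, on every instance satisfying the assumptions, all $NT$ constraints hold together with probability at least $1-\delta$. The minimax regret $\Reg^\star$ is the infimum, over $\delta$-safe policies, of the worst-case expected regret. Our algorithm does not use the baseline rewards. Our lower bounds hold even if these rewards are revealed and the baselines are constant in time.

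\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the standard basis vectors. The letters $c,C$ denote positive absolute constants. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $1/\ell$, $1/h$ and $\log(2dNT/(\delta\lambda))$. A random variable $X$ is $\nu$-sub-Gaussian if $\bE e^{sX}\leqslant e^{\nu s^2/2}$ for all $s$.

\section{Proposed Safe-NullGD Algorithm}
Phase~I replaces the baselines by actions with a large safety margin. Phase~II uses this margin to estimate $\Theta$, and then plays greedily. For sufficiently large absolute constants $C_0,C_1$, set
\[
L=\Big\lceil C_0\log\frac{2dNT}{\delta\lambda\ell h}\Big\rceil,\qquad
\epsilon=\frac{\ell h}{64},\qquad
\chi=\min\{\lambda\sqrt S,\ \lambda^2S\}.
\]
The algorithm stops after round $N$. If it ever prescribes an action that is undefined or outside $\X$, all tasks play their baselines from then on.

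\subsection{Conservative Measurements}
\begin{defi}
A vector $a_{n,t}$ is an \emph{anchor with margin} $g\in(0,1/2]$ if
\[
\|a_{n,t}\|\leqslant1-g,\qquad a_{n,t}^\top\theta_t\geqslant(1-\alpha_t)b_{n,t}^\top\theta_t+g\ell .
\]
\end{defi}
The routine $\mathrm{Measure}(q,\rho,m)$ lasts $m$ rounds. Each participating task plays $a_{n,t}+\varsigma_{n,t}\rho q$, with independent uniform signs $\varsigma_{n,t}$, and returns
\begin{equation}\label{eq:measure}
\frac1{m\rho}\sum_n\varsigma_{n,t}y_{n,t}=q^\top\theta_t+\xi_t,\qquad
\xi_t=\frac1{m\rho}\sum_n\varsigma_{n,t}\big(a_{n,t}^\top\theta_t+\eta_{n,t}\big).
\end{equation}
Given the past, the $\xi_t$ are independent and $2/(m\rho^2)$-sub-Gaussian. They do not involve $q$.

\subsection{Gradient Descent Toward a Null Direction}
A null direction minimizes $\|\Theta_S^\top q\|^2$, whose gradient is proportional to $\Theta_S\Theta_S^\top q$. We measure the factor $\Theta_S^\top q$ afresh at each step. We replace the other factor by an independent estimate $Z$, which acts as an instrumental variable. Each column of $Z$ may be almost entirely noise.

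\smallskip
\noindent{\bf Routine NullProbe} (input: anchors with margin $g$ for the pilots). The other tasks play their baselines. Set
\[
\rho=\frac{\min\{g\ell,\sqrt{g/d}\}}{4L},\quad
m_1=\Big\lceil\frac{C_1L}{\rho^2\chi}\Big\rceil,\quad
m_2=\Big\lceil\frac{36L^2\lambda}{\epsilon^2\rho^2\chi}\Big\rceil,\quad
K=\Big\lceil\frac{32L}{\lambda}\Big\rceil .
\]
\begin{enumerate}
\item For $m_1$ rounds, each pilot plays $a_{n,t}+\rho\zeta_{n,t}$ with fresh $\zeta_{n,t}\sim\mathcal N(0,I_d)$. Column $t$ of $Z\in\bR^{d\times S}$ is $\frac1{m_1\rho}\sum_n\zeta_{n,t}\,\mathrm{clip}(y_{n,t})$, where clip is the projection onto $[-3,3]$.
\item Draw $q_0\sim\mathcal N(0,I_d)$. For $k=0,\dots,K-1$, set
$q_{k+1}=q_k-\frac1{8S}\,Z\cdot\mathrm{Measure}(q_k,\rho,m_2)$.
\item Return $q_K$, which we call a \emph{probe}.
\end{enumerate}

\subsection{Phase I: Growing the Margin}
Let $\beta=h/(4L^2d)$, $g_0=\alpha/2$, and $g_j=j\beta h/32$ for $1\leqslant j\leqslant d$. Start from $u^{(0)}_{n,t}=b_{n,t}$ and $a^{(0)}_{n,t}=(1-\alpha/2)b_{n,t}$.

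In epoch $j=0,\dots,d-1$, call NullProbe $L$ times with anchors $a^{(j)}$ and margin $g_j$. For each pair $(n,t)$, let $q$ be the probe of this epoch that maximizes $|q^\top u^{(j)}_{n,t}|$, and define
\begin{equation}\label{eq:anchor}
u^{(j+1)}_{n,t}=u^{(j)}_{n,t}-\beta\,\mathrm{sign}\big(q^\top u^{(j)}_{n,t}\big)\,q,\qquad
a^{(j+1)}_{n,t}=(1+2g_{j+1})\,u^{(j+1)}_{n,t}.
\end{equation}
The learner stores the probes and evaluates \eqref{eq:anchor} when $b_{n,t}$ arrives.

There is one exception. If $S=T$ and $\lambda\sqrt T<1$, each task runs Phase~I alone, as an instance with one pilot, rank $1$ and diversity $\ell^2$, keeping the same $L$. To cover both cases, put $\bar\chi=\max\{1,\lambda\sqrt T\}$ if $S=T$, and $\bar\chi=\chi$ if $S<T$.

\subsection{Phase II: Estimation and Greedy Play}
All tasks now use the anchors $a^{(d)}$ and the amplitude $\rho=g_d\ell/4$. For a matrix $U$ with orthonormal columns, $\mathrm{Sweep}(U,\nu)$ calls $\mathrm{Measure}(q,\rho,\lceil2/(\rho^2\nu)\rceil)$ on each column $q$ of $U$. It returns $U^\top\Theta$ plus a matrix of independent $\nu$-sub-Gaussian entries. Set
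\[
\frac1{\nu_1}=\frac{C_1L(d+T)}{\epsilon^2\lambda T}+\sqrt{\frac{rN}{T}},\qquad
\frac1{\nu_2}=\frac{C_1Lr}{\epsilon^2}+\sqrt N .
\]
\begin{enumerate}
\item Let $\wV\in\bR^{T\times r}$ hold the top $r$ right singular vectors of $Y_1=\mathrm{Sweep}(I_d,\nu_1)$.
\item Let $Y_2=\mathrm{Sweep}(I_d,\nu_1)$. Choose $\wB\in\bR^{d\times r}$ with orthonormal columns whose span contains the columns of $Y_2\wV$.
\item Let $[\wth_1\cdots\wth_T]=\wB\cdot\mathrm{Sweep}(\wB,\nu_2)$. Task $t$ plays $\wth_t/\|\wth_t\|$ in all remaining rounds.
\end{enumerate}

\section{Main Results and Guarantees}
We first state the safety and regret guarantees, then the lower bound and the minimax rate.

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1}--\ref{A4}, Phase~I lasts at most
\[
\tO\Big(\frac{\alpha^{-2}+d^2}{\bar\chi}+\frac d\lambda\Big)
\]
rounds. With probability at least $1-\delta/2$, all its actions lie in $\X$ and are safe, and for all $n,t$ and $1\leqslant j\leqslant d$,
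\begin{equation}\label{eq:margin}
\|a^{(j)}_{n,t}\|\leqslant1-g_j,\qquad \theta_t^\top a^{(j)}_{n,t}\geqslant\theta_t^\top b_{n,t}+g_j\ell .
\end{equation}
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{T1}.} The tolerance $\alpha$ is used only in epoch $0$. After that epoch, no task falls below its baseline. The final margin $g_d=h^2/(128L^2)$ does not depend on $\alpha$. When $\lambda\sqrt S$ is large and $\alpha$ is small, all this happens long before round $1/\alpha^2$, and hence before any task could have found an improvement alone.

\noindent{\bf Proof Sketch (Details in Appendix~\ref{proof1}).} A probe has norm $\tO(\sqrt d)$ and inner product at most $\epsilon$ with every $\theta_t$. It retains the component $P^\perp q_0$ of its random start, so its inner product with a baseline is likely to be at least of order $h$. Each update \eqref{eq:anchor} therefore shortens the action by about $1/d$, at a smaller cost in reward. Epoch $j\geqslant1$ lasts $\tO(d^2/(j\chi)+1/\lambda)$ rounds, and the first term sums harmonically.

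\begin{theorem}\label{T2}
Under Assumptions~\ref{A1}--\ref{A4}, with probability at least $1-\delta$, Safe-NullGD meets all constraints and
\[
\Reg=\tO\Big(rT\sqrt N+d\sqrt{rNT}+\frac{T}{\alpha^2\bar\chi}+\frac{d^2T}{\bar\chi}+\frac{d(d+T)}{\lambda}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{proof2}. Up to logarithms, the last two terms depend on neither $\alpha$ nor $N$.

\noindent{\bf Time Complexity.} An anchor takes $O(d^2L)$ operations to evaluate, and a gradient step takes $O(dS)$. Phase~II needs one singular value decomposition and one QR factorization.

\begin{theorem}\label{T3}
Let $\ell\leqslant1/12$, $h\leqslant1/2$, $\delta\leqslant10^{-3}$, $2\leqslant r\leqslant d/2$, $\lambda\leqslant10^{-3}/r$ and $S\geqslant Cr$. For every $N$ and every $\alpha\leqslant1/50$,
\[
\Reg^\star\geqslant c\,T\min\Big\{N,\ \Big\lfloor\frac{c}{\alpha^2\max\{\lambda\sqrt S,\ \log S\}}\Big\rfloor\Big\}.
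\]
\end{theorem}

\noindent{\bf Proof Sketch (Details in Appendix~\ref{proof3}).} One direction of the subspace is hidden in a random fraction of the tasks, of order $\lambda$, with random signs. The signs cancel the first-order information in cautious experiments, so $n$ rounds reveal only about $S(\lambda n\alpha^2)^2$ nats. A policy could instead experiment boldly on a few random tasks, each of which is probably harmless. However, only the exceptional tasks carry the hidden direction, and a bold action on one of them violates the constraint with constant probability.

\begin{theorem}[Minimax regret]\label{T4}
Let $\ell,h,\delta,r,\lambda,S$ be as in Theorem~\ref{T3}. Suppose that $S=T$ or $S\geqslant\lambda^{-2}$, and that $N\geqslant d^2T/(r\lambda^2S)$. Then, for every $\alpha\in(0,1]$,
\[
\Reg^\star=\widetilde\Theta\Big(\min\Big\{NT,\ \ rT\sqrt N+d\sqrt{rNT}+\frac{T}{\alpha^2\max\{1,\lambda\sqrt S\}}\Big\}\Big).
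\]
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{T4}.} The proof is in Appendix~\ref{proof4}. For $S=T$ the price of safety is $\min\{T,\sqrt T/\lambda\}/\alpha^2$. Sharing therefore starts to reduce it at diversity $\lambda\approx1/\sqrt T$. Above this threshold, learning is possible for $\alpha$ down to about $(\lambda N\sqrt T)^{-1/2}$, while separate learners need $\alpha\gtrsim N^{-1/2}$. For $S<T$, the tasks with zero tolerance wait about $1/(\alpha^2\lambda\sqrt S)$ rounds for the pilots. Apart from this wait, the group learns at the unconstrained rate.

The next result, proved in Appendix~\ref{proofP}, shows that Assumption~\ref{A4} cannot be dropped.

\begin{prop}\label{P1}
Let $S=T$ be even, $\delta\leqslant10^{-3}$ and $0\leqslant\alpha\leqslant1/50$. There is a family of instances with a known subspace, satisfying Assumptions~\ref{A1}--\ref{A3} with $r=2$, $\lambda=1/4$ and $\ell=1/2$, on which every policy that is $\delta$-safe on the family has expected regret at least $cT\min\{N,\alpha^{-2}\}$. For a single task learning alone, the lower bound $c\min\{N,\alpha^{-2}\}$ holds even under Assumption~\ref{A4} with $h=1/2$.
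\end{prop}

Finally, let $\X$ be a compact convex subset of the unit ball that contains the ball of radius $\gamma$ around $0$. Say that the baselines have \emph{headroom} $h\in(0,1]$ if, for all $n,t$, some $u$ satisfies $Pu=Pb_{n,t}$ and $(1+h)u\in\X$. By the supporting hyperplane theorem, a baseline has positive headroom exactly when it is optimal for no nonzero parameter in the subspace.

\begin{theorem}\label{T5}
For such an $\X$, suppose that Assumptions~\ref{A1}--\ref{A3} hold, the baselines have headroom $h$, and $S\geqslant dL/\lambda^2$. After
\[
\tO\Big(\frac{d^{3/2}}{\gamma^2\alpha^2\lambda\sqrt S}+d\Big)
\]
safe rounds, the following holds with probability at least $1-\delta$. For all $n,t$, one convex program turns $b_{n,t}$ into an action $a_{n,t}\in\X$ with $a_{n,t}^\top\theta_t\geqslant b_{n,t}^\top\theta_t+\ell h/2$.
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{T5}.} The proof is in Appendix~\ref{proof5}. A conservative algorithm can continue from the new baselines $a_{n,t}$, whose slack does not depend on $\alpha$. For $S=T$, the part of the regret that depends on $\alpha$ is thus again proportional to $\sqrt T/\alpha^2$. We do not claim that the factor $d^{3/2}$ is optimal.

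\section{Conclusion}
A shared representation lowers the price of stage-wise safety from linear to square-root in the number of tasks, provided that the tasks are diverse and the baselines stay away from their span. Neither condition can be dropped, and the square root is optimal. Our bounds do not settle the dependence on $\ell$ and $h$, or the minimax regret at horizons below the threshold in Theorem~\ref{T4}. Representations that are shared only approximately also remain open.

\appendices
\section{Preliminaries}
\begin{prop}\label{Pnet}
Suppose that $x^\top Ey$ is $\nu$-sub-Gaussian for all unit vectors $x,y$. Let $U,V$ be fixed matrices with $k$ and $k'$ orthonormal columns. With probability at least $1-e^{-L}$, we have $\|U^\top EV\|^2\leqslant C\nu(k+k'+L)$.
\end{prop}
\begin{proof}
The norm is at most twice the maximum of the bilinear form over $1/4$-nets of sizes $9^k$ and $9^{k'}$ \cite[Section~4.4]{vershynin}. Apply the sub-Gaussian tail bound and a union bound.
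\end{proof}

\begin{lemma}\label{Lsafe}
Let $a$ be an anchor with margin $g$ for task $t$. If $|w^\top\theta_t|\leqslant g\ell$, $|w^\top a|\leqslant g/4$ and $\|w\|^2\leqslant g/2$, then $a\pm w$ lie in $\X$ and are safe.
\end{lemma}
\begin{proof}
We have $\|a\pm w\|^2\leqslant(1-g)+g/2+g/2=1$, and the reward drops by at most $g\ell$.
\end{proof}

For the upper bounds we analyze the process in which any vector of $\bR^d$ may be played. It agrees with the algorithm as long as all prescribed actions lie in $\X$, which we prove happens with high probability. All routines have deterministic lengths. To define every epoch, we continue the process past round $N$ by repeating the last baselines. Claims about actions concern only rounds $n\leqslant N$.

\section{Supporting Results and Proofs}
\begin{lemma}\label{Lprobe}
Condition on the history before a call of NullProbe whose anchors have norm at most $1$. Fix $v$ with $\|v\|\leqslant1$.
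\begin{enumerate}
\item[(a)] With probability at least $1-CKe^{-L}$, we have $|v^\top q_k|\leqslant L$ for all $k\leqslant K$.
\item[(b)] If $Pv=v$, then $|v^\top q_K|\leqslant\epsilon$ with probability at least $1-Ce^{-L}$.
\item[(c)] With probability at least $1/2$, we have $|v^\top q_K|\geqslant\|P^\perp v\|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The matrix $Z$.} Gaussian integration by parts gives $\bE[\zeta_{n,t}\,\mathrm{clip}(y_{n,t})]=\rho\,\bP(|y_{n,t}|<3)\,\theta_t$. The reward has mean in $[-1,1]$ and variance at most $2$, so this probability is at least $1/2$. Hence
\[
Z=\Theta_SD+E,\qquad \tfrac12I\preceq D\preceq I,
\]
where $D$ is diagonal and $E$ has independent centered columns. Since $|x^\top\zeta\,\mathrm{clip}(y)|\leqslant3|x^\top\zeta|$, Proposition~\ref{Pnet} applies to $E$ with $\nu=C/(m_1\rho^2)\leqslant C\chi/(C_1L)$.

Let $U$ be an orthonormal basis of the span of $v$ and the columns of $\Theta$. Let $V\in\bR^{S\times r}$ hold the right singular vectors of $\Theta_S$. We have $r\leqslant S$, and $\chi r\leqslant\lambda S$ because $r\leqslant1/\lambda$. So for $C_1$ large, with probability at least $1-2e^{-L}$,
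\begin{equation}\label{eq:E}
\|U^\top EV\|\leqslant\tfrac18\sqrt{\lambda S},\qquad\|U^\top E\|\leqslant\sqrt{\chi S}.
\end{equation}

\emph{Contraction.} Let $A=I-\frac1{8S}Z\Theta_S^\top$ and $v_i=(A^\top)^iv$. Then $P^\perp v_i=P^\perp v$, so $v_i$ lies in the span of $U$. Assume \eqref{eq:E}, and put $x=\|\Theta_S^\top v_i\|/\sqrt S$ and $y=\sqrt\lambda\,\|v_i\|/8$. The vector
\[
\tfrac1S\Theta_SZ^\top v_i=\tfrac1S\Theta_S\big(D\Theta_S^\top v_i+VV^\top E^\top v_i\big)
\]
has inner product at least $x^2/2-xy$ with $v_i$. Its norm is at most $x+y$, because $\|\Theta_S\|\leqslant\sqrt S$. Using $2xy\leqslant x^2/4+4y^2$, we get
\[
\|v_{i+1}\|^2\leqslant\|v_i\|^2-\frac{x^2-2xy}{8}+\frac{(x+y)^2}{64}\leqslant\|v_i\|^2-\frac{x^2}{16}+y^2 .
\]
Assumption~\ref{A2} gives $x^2\geqslant\lambda\|Pv_i\|^2$. Therefore
\[
\|Pv_{i+1}\|^2\leqslant\Big(1-\frac{3\lambda}{64}\Big)\|Pv_i\|^2+\frac{\lambda}{64}\|P^\perp v\|^2 .
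\]
By induction $\|Pv_i\|\leqslant1$, so $\|v_i\|^2\leqslant2$ for all $i$. If $Pv=v$, then also $\|v_K\|^2\leqslant e^{-3L/2}\leqslant\epsilon^2/(4L)$.

\emph{Measurement noise.} Let $\xi^{(i)}\in\bR^S$ be the noise \eqref{eq:measure} at step $i$. Then $q_{i+1}=Aq_i-\frac1{8S}Z\xi^{(i)}$, so
\begin{equation}\label{eq:unroll}
v^\top q_k=v_k^\top q_0-\frac1{8S}\sum_{i<k}(Z^\top v_{k-1-i})^\top\xi^{(i)} .
\end{equation}
The variables $Z,q_0,\xi^{(0)},\xi^{(1)},\dots$ are independent. Under \eqref{eq:E} we have $\|Z^\top v_i\|^2\leqslant4S(1+\chi)$. Also $K\leqslant33L/\lambda$ and $\chi+\chi^2\leqslant2\lambda^2S$. Given $Z$, the second term of \eqref{eq:unroll} is therefore sub-Gaussian with parameter at most
\[
\frac{K(1+\chi)}{8Sm_2\rho^2}\leqslant\frac{9L\lambda}{\chi m_2\rho^2}\leqslant\frac{\epsilon^2}{4L}.
\]
So $v^\top q_k$ is $3$-sub-Gaussian, and $v^\top q_K$ is $\epsilon^2/(2L)$-sub-Gaussian when $Pv=v$. Tail bounds give (a) and (b).

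For (c), note that $AP^\perp=P^\perp$ for every $Z$. Thus $v^\top q_K$ is the sum of $v^\top P^\perp q_0\sim\mathcal N(0,\|P^\perp v\|^2)$ and an independent variable. A standard Gaussian lies in any interval of length $1$ with probability less than $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{proof1}
The vectors $a^{(0)}_{n,t}$ are anchors with margin $g_0$ for the pilots, by Assumption~\ref{A3}. Let $f_{n,t}=P^\perp b_{n,t}/\|P^\perp b_{n,t}\|$. Omitting the indices $(n,t)$, we prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\|u^{(j)}\|^2\leqslant1-\frac{j\beta h}{4},\qquad
\theta_t^\top u^{(j)}\geqslant\theta_t^\top b-j\beta\epsilon,\qquad
f^\top u^{(j)}\geqslant h-j\beta L .
\end{equation}
These hold for $j=0$. For $j\geqslant1$ they imply \eqref{eq:margin}. Indeed, the first gives $\|a^{(j)}\|\leqslant(1+2g_j)(1-4g_j)\leqslant1-g_j$. Since $j\beta\epsilon=g_j\ell/2$, the second gives
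\[
\theta_t^\top a^{(j)}\geqslant(1+2g_j)\big(\theta_t^\top b-g_j\ell/2\big)\geqslant\theta_t^\top b+g_j\ell .
\]

Suppose that \eqref{eq:ind} holds at the start of epoch $j$, and condition on the history. All the vectors $a^{(j)}_{n,t}$ and $u^{(j)}_{n,t}$ are then fixed, because the baselines are fixed in advance. In each call, apply Lemma~\ref{Lprobe}(a) to all $e_i$, $\theta_t$, $a^{(j)}_{n,t}$ and $f_{n,t}$, and apply (b) to all $\theta_t$.

Outside the exceptional events, every iterate has norm at most $L\sqrt d$, and its inner products with these vectors are at most $L$ in absolute value. Gaussian tails give the same bounds on $\|\zeta_{n,t}\|$, $|\zeta_{n,t}^\top\theta_t|$ and $|\zeta_{n,t}^\top a^{(j)}_{n,t}|$. By Lemma~\ref{Lsafe} and the choice of $\rho$, every action of the epoch is feasible and safe.

The third inequality in \eqref{eq:ind} gives $\|P^\perp u^{(j)}\|\geqslant h/2$. By Lemma~\ref{Lprobe}(c), the probe $q$ selected in \eqref{eq:anchor} satisfies $|q^\top u^{(j)}|\geqslant h/4$, except with probability $2^{-L}$. Then
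\[
\|u^{(j+1)}\|^2\leqslant\|u^{(j)}\|^2-\beta h/2+\beta^2L^2d=\|u^{(j)}\|^2-\beta h/4 .
\]
The other two inequalities at $j+1$ follow from $|q^\top\theta_t|\leqslant\epsilon$ and $|q^\top f|\leqslant L$. The total failure probability is at most $2^{-L}$ times a fixed polynomial in $d,N,T,L,1/\lambda$. For $C_0$ large, this is at most $\delta/2$.

A call lasts $m_1+Km_2=\tO\big((g^{-2}+d/g)/\chi+1/\lambda\big)$ rounds. In epoch $0$ we have $g_0^{-2}+d/g_0=O(\alpha^{-2}+d^2)$. For the later epochs, $\sum_{j=1}^{d-1}(g_j^{-2}+d/g_j)=\tO(d^2)$. This proves the bound on the duration.

In the exceptional case, each task alone satisfies Assumptions~\ref{A1}--\ref{A4} with rank $1$ and diversity $\ell^2$. This is because $\|\theta_t\|\geqslant\ell$, and because the distance from $b_{n,t}$ to the span of $\theta_t$ is at least $h$. Apply the above to each task, with $\chi=\ell^4$, and take a union bound over the tasks. \qed

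\subsection{Proof of Theorem~\ref{T2}}\label{proof2}
Condition on a history of Phase~I for which Theorem~\ref{T1} holds. The sweeps are safe by Lemma~\ref{Lsafe}. Let $E_1,E_2,E_3$ be their noise matrices. Apply Proposition~\ref{Pnet} to each, given the earlier sweeps. With probability at least $1-\delta/2$,
\[
\|E_1\|^2\leqslant CL\nu_1(d+T)\leqslant\frac{\lambda T}{16},\qquad
\|E_2\wV\|^2\leqslant CL\nu_1d,\qquad
\max_t\|E_3e_t\|^2\leqslant CL\nu_2r .
\]
Write the reduced singular value decomposition as $\Theta=B\Sigma V^\top$. Since $\sigma_{r+1}(Y_1)\leqslant\|E_1\|$, we have $\|\Theta(I-\wV\wV^\top)\|\leqslant2\|E_1\|$. Thus $\|V^\top(I-\wV\wV^\top)\|\leqslant1/2$, and so $\|(V^\top\wV)^{-1}\|\leqslant2$.

We next use the range-finder argument of \cite{halko}. The projector $Q=I-\wB\wB^\top$ annihilates $Y_2\wV=B\Sigma V^\top\wV+E_2\wV$. Hence $\|QB\Sigma\|\leqslant2\|E_2\wV\|$, and
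\begin{equation}\label{eq:err}
\|\wth_t-\theta_t\|^2=\|Q\theta_t\|^2+\|E_3e_t\|^2\leqslant CL\big(\nu_1d\,\|V^\top e_t\|^2+\nu_2r\big).
\end{equation}
From $\|\theta_t\|\leqslant1$ we get $\|V^\top e_t\|^2\leqslant1/(\lambda T)$. So \eqref{eq:err} is at most $\epsilon^2$ for $C_1$ large. The regret of one greedy play is
\[
\frac{\|\theta_t\|}{2}\Big\|\frac{\wth_t}{\|\wth_t\|}-\frac{\theta_t}{\|\theta_t\|}\Big\|^2\leqslant\frac{2}{\ell}\|\wth_t-\theta_t\|^2\leqslant\frac{\ell h^2}{2}.
\]
The regret of a baseline is at least $\|\theta_t\|(1-\sqrt{1-h^2})\geqslant\ell h^2/2$. The greedy action is therefore at least as good as the baseline, and is safe.

Since $\sum_t\|V^\top e_t\|^2=r$, the greedy rounds cost $\tO(N\nu_1dr+N\nu_2rT)=\tO(d\sqrt{rNT}+rT\sqrt N)$. Any other round costs at most $2T$. The sweeps last $\tO(d/\nu_1+r/\nu_2)$ rounds, so they cost
\[
\tO\big(d(d+T)/\lambda+d\sqrt{rNT}+r^2T+rT\sqrt N\big).
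\]
Use $r^2\leqslant d/\lambda$ and add the cost of Phase~I. \qed

\subsection{Proof of Theorem~\ref{T3}}\label{proof3}
\emph{Step 1: the instances.} Tasks $2i-1$ and $2i$ share the vector $f_t=e_j$, where $j\in[r-1]$ and $j\equiv i\pmod{r-1}$. For a common sign $\omega\in\{\pm1\}$ and types $s_t\in\{-1,0,1\}$, put
\[
b_t=\frac{f_t+e_r}{\sqrt2},\qquad w_t^\omega=e_r+\omega e_{r+1}-f_t,\qquad\theta_t=\frac{f_t}{8}+\frac{s_t}{4}w_t^\omega .
\]
The parameters have norm less than $1$ and lie in $H_\omega=\mathrm{span}(e_1,\dots,e_{r-1},e_r+\omega e_{r+1})$. Each baseline is at distance $1/2$ from $H_\omega$. Since $b_t\perp w_t^\omega$, every baseline reward equals $\bar r=1/(8\sqrt2)>1/12$, whatever $\omega$ and the types are.

Let $J=\lfloor\min\{1/(912\lambda),\sqrt S\}\rfloor\geqslant2$ and $\phi=1/J$. Odd tasks have type $0$. Even tasks have independent types, equal to $1$ and to $-1$ with probability $\phi/2$ each. Let $\bP_\omega$ be the joint law of the types and the history under a given $\delta$-safe policy.

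We check Assumption~\ref{A2}. Take a unit vector $v=\sum_{j=1}^{r-1}v_je_j+v_0(e_r+\omega e_{r+1})/\sqrt2$. If $s_t\neq0$, then $v^\top\theta_t=(1-2s_t)v^\top\theta_{t-1}+s_tv_0/\sqrt8$. By Cauchy--Schwarz,
\[
(v^\top\theta_t)^2+\tfrac12(v^\top\theta_{t-1})^2\geqslant v_0^2/152 .
\]
Let $T'\in\{S,T\}$, and let $X$ count the nonzero types among the first $T'$ tasks. Each $e_j$ with $j<r$ is assigned to at least $T'/(4r)$ odd tasks among them. So
\[
\sum_{t\leqslant T'}(v^\top\theta_t)^2\geqslant\frac{T'}{512r}\sum_{j=1}^{r-1}v_j^2+\frac{X}{152}v_0^2 .
\]
This is at least $\lambda T'$ if $X\geqslant\phi T'/6$. As $\bE X\geqslant\phi T'/3$, Chebyshev's inequality bounds the probability of the opposite event by $12/\sqrt S$. For $C$ large, the instance thus satisfies all the assumptions with probability at least $1-10^{-3}$. In particular,
\begin{equation}\label{eq:viol}
\bP_\omega(\text{some constraint is violated})\leqslant2\cdot10^{-3}.
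\end{equation}

\emph{Step 2: bold actions.} Let $D_t(x)=\max_\omega|x^\top w_t^\omega|$, and call $x\in\X$ \emph{bold} for task $t$ if $D_t(x)>\alpha_t/2$. The identity $f_t=b_t/\sqrt2-(w_t^++w_t^-)/4$ gives $x^\top f_t/8\leqslant\bar r+D_t(x)/16$.

For a bold action, choose signs $(\omega,s)$ with $s\,x^\top w_t^\omega=-D_t(x)$, and call them its \emph{harmful pair}. If $(\omega,s_t)$ equals this pair, then
\[
x^\top\theta_t\leqslant\bar r-\tfrac3{16}D_t(x)<(1-\alpha_t)\bar r,
\]
so the constraint is violated. An action that is not bold earns at most $\bar r+5\alpha/32$ under every type. The optimal reward is $\|\theta_t\|\geqslant2\bar r/\sqrt3$, because the projection of $b_t$ on $H_\omega$ has norm $\sqrt3/2$. Such an action therefore has regret at least $1/100$.

\emph{Step 3: likelihood ratios.} Consider the first $n_0$ rounds, where
\[
n_0=\min\Big\{N,\ \Big\lfloor\frac{64}{\alpha^2}\min\Big\{\frac{J}{10\sqrt S},\frac1{8\log(32S)}\Big\}\Big\rfloor\Big\},
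\qquad A=\frac{n_0\alpha^2}{64}.
\]
We may assume $n_0\geqslant1$. Let $\bP_0$ be the law of the history when all types are zero. It serves only as a reference, and we do not assume safety under it. An even task is \emph{opened} in the first round $\tau_t$ in which its action is bold. For even $t$, define
\[
\mu^\omega_{i,t}=\tfrac14x_{i,t}^\top w_t^\omega\,\mathbf 1\{i<\tau_t\},\qquad
F^{\omega,s}_{t,n}=\prod_{i\leqslant n}\exp\Big(s\mu^\omega_{i,t}\big(y_{i,t}-\tfrac18x_{i,t}^\top f_t\big)-\tfrac12(\mu^\omega_{i,t})^2\Big),
\]
\[
\bar F^\omega_{t,n}=\tfrac12\big(F^{\omega,+}_{t,n}+F^{\omega,-}_{t,n}\big),\qquad
\Lambda^\omega_n=\prod_{t\text{ even}}\big(1-\phi+\phi\bar F^\omega_{t,n}\big).
\]
Each $\mu^\omega_{i,t}$ is determined before the rewards of round $i$, and $|\mu^\omega_{i,t}|\leqslant\alpha_t/8$. The noise is independent across tasks. So $F$, $\bar F$ and $\Lambda$ are $\bP_0$-martingales of mean $1$. Moreover $F\equiv1$ for $t>S$.

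Fix $t$ and $\omega$, and let $G=(F^+-F^-)/2$. In one round with coefficient $\mu$, the conditional expectations of the new $\bar F^2$ and $G^2$ are
\[
\bar F^2\cosh(\mu^2)+G^2\sinh(\mu^2)\qquad\text{and}\qquad\bar F^2\sinh(\mu^2)+G^2\cosh(\mu^2).
\]
Starting from $(\bar F,G)=(1,0)$, induction gives $\bE_0\bar F_n^2\leqslant\cosh(n\alpha^2/64)$ and $\bE_0G_n^2\leqslant\sinh(n\alpha^2/64)$. Hence $\bE_0(\bar F_{n_0}-1)^2\leqslant A^2$. Apply $-\log(1+x)\leqslant-x+x^2$, valid for $x\geqslant-1/2$, to each factor of $\Lambda$. This gives
\[
\bE_0\big[\Lambda^\omega_{n_0}-1-\log\Lambda^\omega_{n_0}\big]\leqslant S\phi^2A^2\leqslant1/100 .
\]
The process $\Lambda-1-\log\Lambda$ is a nonnegative submartingale, and it exceeds $1/6$ when $\Lambda\leqslant1/2$. By Doob's inequality, $\bP_0(\min_{n\leqslant n_0}\Lambda^\omega_n\leqslant1/2)\leqslant6/100$ for each $\omega$.

Next, the martingale part of $\log F^{\omega,\pm}_{t,n}$ leaves $[-1/2,1/2]$ by round $n_0$ with probability at most $2e^{-1/(8A)}\leqslant1/(16S)$. This is the exponential maximal inequality. The remaining part has absolute value at most $A/2\leqslant1/20$. A union bound shows that the event
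\[
\mathcal G=\big\{\Lambda^\omega_n\geqslant\tfrac12\ \text{ and }\ \tfrac12\leqslant F^{\omega,s}_{t,n}\leqslant2\ \text{ for all }\omega,s,t\text{ and }n\leqslant n_0\big\}
\]
has $\bP_0(\mathcal G)\geqslant3/4$.

\emph{Step 4: few tasks are opened.} List the tasks opened by round $n_0$ as $t_1,t_2,\dots$, in order of time, breaking ties by index. Let $\mathcal O$ be the event that there are at least $J$ of them. Let $(\omega_k,\bar s_k)$ be the harmful pair of the action that opens $t_k$. For $k\leqslant J$, let $\mathcal V_k$ be the event that $t_k$ exists, that $s_{t_1}=\dots=s_{t_{k-1}}=0$, and that $(\omega,s_{t_k})=(\omega_k,\bar s_k)$. These events are disjoint, and each implies a violation.

We change measure at the moment when the actions of round $\tau=\tau_{t_k}$ have been chosen but their rewards have not been seen. On $\mathcal V_k$, the tasks $t_1,\dots,t_{k-1}$ have type $0$ and contribute likelihood ratio $1$. No other even task was opened before round $\tau$, so its likelihood ratio under type $s=\pm1$ is $F^{\omega,s}_{t,\tau-1}$. Averaging over the types gives
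\[
\bP_\omega(\mathcal V_k)=\bE_0\Big[\mathbf 1\{t_k\text{ exists},\ \omega_k=\omega\}\,(1-\phi)^{k-1}\,\frac\phi2F^{\omega,\bar s_k}_{t_k,\tau-1}
\prod_{\substack{t\text{ even}\\ t\notin\{t_1,\dots,t_k\}}}\big(1-\phi+\phi\bar F^\omega_{t,\tau-1}\big)\Big].
\]
On $\mathcal G$, the product is at least $\Lambda^\omega_{\tau-1}(1+\phi)^{-k}\geqslant1/(2e)$. Also $(1-\phi)^{k-1}\geqslant1/e$. Summing over $k\leqslant J$ and both values of $\omega$, and using \eqref{eq:viol}, we obtain
\[
\frac{\bP_0(\mathcal G\cap\mathcal O)}{8e^2}\leqslant4\cdot10^{-3}.
\]
Thus $\bP_0(\mathcal G\cap\mathcal O)\leqslant1/4$ and $\bP_0(\mathcal G\setminus\mathcal O)\geqslant1/2$.

Now apply the same change of measure at the end of round $n_0$, to the event that $\mathcal O$ fails and all opened tasks have type $0$. It yields
\[
\bP_+(\mathcal O^c)\geqslant\frac{\bP_0(\mathcal G\setminus\mathcal O)}{2e^2}\geqslant\frac1{30}.
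\]
So with $\bP_+$-probability at least $1/40$, the instance satisfies the assumptions and at least $\lfloor T/2\rfloor-J\geqslant T/4$ tasks play no bold action in the first $n_0$ rounds. By Step~2, the regret is then at least $n_0T/400$. Regret is nonnegative, so some instance satisfying the assumptions has expected regret at least $n_0T/16000$. Finally, $J/\sqrt S\geqslant c\min\{1,1/(\lambda\sqrt S)\}$, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{T4}}\label{proof4}
\emph{Upper bound.} The hypotheses give $\bar\chi=\max\{1,\lambda\sqrt S\}$. The condition on $N$ reads $d/\lambda\leqslant\sqrt{rNS/T}$. It implies
\[
\frac{d^2T}{\bar\chi}\leqslant d\sqrt{rNT},\qquad\frac{d(d+T)}{\lambda}\leqslant d\sqrt{rN}+T\sqrt{rN}.
\]
Apply Theorem~\ref{T2} with failure probability $\min\{\delta,1/(NT)\}$, and use $\Reg\leqslant2NT$.

\emph{Lower bound.} We show that $\Reg^\star\geqslant c(rT\sqrt N+d\sqrt{rNT})$. Together with Theorem~\ref{T3} this suffices, because the price term is $\tO(T)$ when $\alpha>1/50$ or when the floor in that theorem is zero. The argument is standard \cite{rusmev,yang21}. We give it because our class of instances is smaller. Note that $N\geqslant d^2$.

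Let a set of tasks share the parameter $\theta=\frac12e_j+\Delta\sum_{i\in I}\omega_ie_i$, where $j\notin I$, $|I|=k$, and the signs $\omega_i$ are uniform. Hold the other tasks fixed. Suppose the set makes $m\geqslant k^2$ plays in total, and put $\Delta^2=1/(8\sqrt m)$. We claim that its expected regret $R$, averaged over the signs, is at least $k\sqrt m/128$.

Let $x^\star=\theta/\|\theta\|$. Then $\Delta\leqslant|x_i^\star|\leqslant2\Delta$ for $i\in I$, and a play $x$ costs at least $\|x-x^\star\|^2/4$. Hence the expected sum of $\sum_{i\in I}x_i^2$ over the $m$ plays is at most $8R+8mk\Delta^2$. Flipping $\omega_i$ changes the mean reward by $2\Delta|x_i|$. The resulting Kullback--Leibler divergence, averaged over $i$ and the signs, is thus at most $2R/(k\sqrt m)+1/4$. If $R\leqslant k\sqrt m/8$, Pinsker's inequality bounds the average total variation distance by $1/2$. In each play, the expected number of $i\in I$ with $\omega_ix_i\leqslant0$ is then at least $k/4$. So $R\geqslant mk\Delta^2/16=k\sqrt m/128$, which proves the claim.

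Give task $t$ the index $j\in[r]$ with $j\equiv t\pmod r$, and the baseline $(e_j+e_d)/\sqrt2$. We use two families.
\begin{itemize}
\item Tasks with the same index share a parameter, with $I=\{r+1,\dots,d-1\}$. Here $k\geqslant d/4$ and $m\geqslant NT/(2r)$. Summing the claim over the $r$ groups gives $c\,d\sqrt{rNT}$.
\item Tasks with $t\bmod 2r\in[r]$ have parameter $e_j/2$. Each other task has its own signs, with $I=[r]\setminus\{j\}$. There are at least $T/4$ of these, which gives $c\,rT\sqrt N$.
\end{itemize}
In both families the rank is $r$, the parameters are orthogonal to $e_d$, and all baseline rewards equal $1/(2\sqrt2)$. For $T'\in\{S,T\}$, the first $T'$ columns have $\sigma_r^2\geqslant T'/(16r)$. In the first family this follows from the first $r$ rows, and in the second from the unperturbed columns. So Assumptions~\ref{A1}--\ref{A4} hold. \qed

\subsection{Proof of Proposition~\ref{P1}}\label{proofP}
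Let all baselines be $e_1$. For signs $s_i$, let $\theta_{2i-1}=(e_1+s_ie_2)/2$ and $\theta_{2i}=(e_1-s_ie_2)/2$. An action with $|x^\top e_2|>\alpha$ in pair $i$ is unsafe for one value of $s_i$. Let $n=\min\{N,\lfloor1/(50\alpha^2)\rfloor\}$, with $n=N$ if $\alpha=0$. Stop the history when the first such action is chosen in pair $i$, or after $n$ rounds.

Flipping $s_i$ changes the law of the stopped history by at most $n\alpha^2\leqslant1/50$ in Kullback--Leibler divergence, and so by at most $1/10$ in total variation. Such an action is therefore chosen within $n$ rounds with probability at most $2\delta+1/10$. Every other action has regret at least $1/\sqrt2-(1+\alpha)/2>1/6$. Summing over the pairs proves the first claim. The same argument applies to one task with $\theta=(e_1\pm e_2)/2$, whose baseline is at distance $1/\sqrt2$ from the span of $\theta$. \qed

\subsection{Proof of Theorem~\ref{T5}}\label{proof5}
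The pilots run $\mathrm{Sweep}(I_d,\nu)$ twice around $(1-\alpha/2)b_{n,t}$, with amplitude $\rho=\alpha\ell\gamma/2$. The other tasks play their baselines. The actions lie in $\X$ by convexity, and they are safe because $\rho\leqslant\alpha\ell/2$. Put $\kappa=\lambda\sqrt{S/(dL)}\geqslant1$ and $\nu=\epsilon^2\kappa/C_1$. The duration $2d\lceil2/(\rho^2\nu)\rceil$ is as stated.

Let $Y=\Theta_S+E$ and $Y'=\Theta_S+E'$ be the outputs. Put $M=\Theta_S\Theta_S^\top/S$ and $\widehat M=YY'^\top/S$, so that $S(\widehat M-M)=E\Theta_S^\top+YE'^\top$. Apply Proposition~\ref{Pnet} to $E$, and then to $E'$ given $Y$. With probability at least $1-\delta$,
\[
\|E\Theta_S^\top\|\leqslant C\sqrt{S\nu dL},\qquad
\|Y\|\leqslant C\sqrt{S(1+\nu)},\qquad
\|YE'^\top\|\leqslant C\|Y\|\sqrt{\nu dL}.
\]
Hence $\|\widehat M-M\|\leqslant C(\sqrt\nu+\nu)\lambda/\kappa\leqslant\epsilon\lambda$ for $C_1$ large.

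Given a baseline $b=b_{n,t}$, let $\widehat u$ minimize $\|\widehat M(u-b)\|$ subject to $(1+h)u\in\X$. By the headroom assumption, the minimum is at most $2\epsilon\lambda$. So $\lambda\|P(\widehat u-b)\|\leqslant\|M(\widehat u-b)\|\leqslant4\epsilon\lambda$. The action $a_{n,t}=(1+h)\widehat u$ therefore satisfies
\[
a_{n,t}^\top\theta_t\geqslant(1+h)\big(b^\top\theta_t-\ell h/16\big)\geqslant b^\top\theta_t+\ell h/2 .
\]
This completes the proof. \qed

\end{document}
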